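# The Exact Minimax Risk of Analytic Graphon Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent position models for networks usually have an analytic link function, but the best achievable accuracy under this assumption has been unknown. For a graph with $n$ vertices, edge density $\rho$ and $d$ latent dimensions, Xu (2018) showed that singular value thresholding estimates the connection probabilities with mean squared error $O\{\log^d(n\rho)/(n\rho)\}$. He asked whether $\log(n\rho)/(n\rho)$ is the minimax rate. This paper shows that the rate is $\log\log(n\rho)/(n\rho)$ in every fixed dimension, and finds the exact constant whenever $n\rho\to\infty$. For dense graphs the minimax risk is $(1+o(1))\,d\log\log n/n$. The result extends to all Gevrey classes, and one estimator attains it without knowing the smoothness or the dimension. We also prove that polynomial estimators of degree up to $n^{1/10}$ cannot improve on the order $\log^d(n\rho)/(n\rho)$, which is evidence that the optimal risk is computationally out of reach.

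## 1 Introduction

A standard way to describe a large network is to give each vertex an unobserved position and to let the positions determine the chance of each link. In this paper there are $n$ vertices with positions $x_1,\dots,x_n\in[0,1]^d$. Given the positions, we observe independent variables
$$A_{ij}\sim \mathrm{Bernoulli}(\rho\,\theta_{ij}),\qquad \theta_{ij}=f(x_i,x_j),\qquad 1\le i<j\le n. \tag{1}$$
The *graphon* $f$ is an unknown symmetric function with values in $[0,1]$, and $\rho\in(0,1]$ is a known sparsity level. The goal is to estimate $\theta\in[0,1]^N$, where $N=n(n-1)/2$, under the loss $\|\hat\theta-\theta\|^2/N$. We write $\nu=n\rho$ for the scale of the vertex degrees.

Popular links, such as Gaussian kernels and logistic functions of inner products, are infinitely smooth. For $a,b>0$ and $s\ge0$, let $\mathcal F_s=\mathcal F_s(d,a,b)$ consist of the graphons satisfying
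$$\sup_{x,y}|\partial_x^\kappa f(x,y)|\le b\,a^{|\kappa|}(\kappa!)^s\qquad\text{for all multi-indices }\kappa\ne0. \tag{2}$$
The case $s=1$ is the *analytic* class. Larger $s$ gives the Gevrey classes, and smaller $s$ gives classes of entire functions.

Finite smoothness is well understood when $d=1$. Gao et al. (2015) proved that the minimax rate for dense graphs is $\log n/n$ for every Hölder index of at least one. The sparse counterpart is $\log\nu/\nu$ (Gao et al., 2016; Klopp et al., 2017; Xu, 2018). The logarithm is the cost of not knowing the positions, and no finite number of derivatives removes it.

For analytic graphons and $\nu\gtrsim\log n$, Xu (2018) proved that the universal singular value thresholding (USVT) of Chatterjee (2015) has risk $O(\log^d\nu/\nu)$. He noted that the Hölder lower bounds do not cover this class, and left open whether $\log\nu/\nu$ is minimax optimal for it (footnote 2 of the arXiv version). To our knowledge, neither an upper bound of smaller order than $\log\nu/\nu$ nor a lower bound of larger order than $1/\nu$ has been available.

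We answer the question in the negative. The minimax risk over $\mathcal F_s$ is asymptotically equal to
$$\mathcal R_s=4v_\rho\,(s\vee1)\,d\;\frac{\log\log\nu}{\nu},\qquad v_\rho=\max_{0\le t\le1}t(1-\rho t)=\begin{cases}1-\rho,&\rho\le1/2,\\ 1/(4\rho),&\rho\ge1/2.\end{cases} \tag{3}$$

An informal example explains the iterated logarithm. Add to a constant graphon an oscillation of frequency $L$ and amplitude about $\nu^{-1/2}$, which is the noise level of one row of $A$. The sum stays in $\mathcal F_1$ for $L$ up to the order of $\log\nu$. It can therefore encode about $\log^d\nu$ types of vertices and can have rank of the same order. A spectral method pays for this rank at every vertex. Naming the type of a vertex costs only the logarithm of the number of types. The difficulty is to show that the positions, which vary continuously, cost no more than that.

The paper makes three contributions.

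- A lower bound with the constant in (3) is proved. It holds for independent uniform positions, even when the graphon is disclosed to the statistician.
- A matching upper bound is proved for arbitrary positions. It follows from a nonasymptotic inequality for general polynomially parametrized models, and the estimator adapts to $d,s,a$ and $b$.
- For $s\ge1$, polynomial estimators of degree at most $n^{1/10}$ are shown to have worst-case risk at least of order $\log^{sd}\nu/\nu$. For analytic graphons this matches the guarantee of USVT, including the power of the logarithm.

Section 2 constructs the estimator, and Section 3 states the statistical results. Section 4 treats computation and tuning, and Section 5 concludes. All proofs are in the appendix.

*Notation and symbols.* The Euclidean norm is $\|\cdot\|$, and $[n]=\{1,\dots,n\}$. The letter $e$, when used as an index, denotes a pair $\{i,j\}$ of distinct vertices. The divergence between Bernoulli laws is $\mathrm{kl}(\cdot\,\|\,\cdot)$. Limits are taken along an arbitrary sequence of pairs $(n,\rho)$ with $\nu\to\infty$, while $d,a,b,s$ are fixed. Since $\rho\le1$, this forces $n\to\infty$. The letter $C$ denotes an absolute constant.

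## 2 Localized Polynomial Aggregation

Call a nonempty set $\Theta\subset[0,1]^N$ a *$(p,m)$-model* if it lies in the image of a map $\mathbb R^p\to\mathbb R^N$ whose coordinates are polynomials of total degree at most $m$, where $p,m\ge1$. The example we need is
$$\Theta_{d,\ell}=\big\{(P(x_i,x_j))_{i<j}:\ x_1,\dots,x_n\in\mathbb R^d,\ P\in\mathcal P_\ell\big\}\cap[0,1]^N,$$
where $\mathcal P_\ell$ consists of the polynomials of degree at most $\ell$ in each of $2d$ variables. Treating both the positions and the coefficients of $P$ as parameters shows that $\Theta_{d,\ell}$ is a $(p,m)$-model with
$$p=nd+(\ell+1)^{2d},\qquad m=2d\ell+1. \tag{4}$$

Suppose that $J$ models and a number $\eta\in(0,1/4]$ are given. For each model, with its own $(p,m)$, set
$$u=(\eta p/\rho)^{1/2},\qquad R=30\,\eta^{-1}u\,\{\log(m/\eta)\}^{1/2},$$
and fix a maximal subset $\mathcal N$ of the model whose points are at mutual distance at least $u$. The estimator has three steps.

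1. *Localization.* Put each pair in a set $\Omega$ independently with probability $\eta$, and let $\tilde A_e=A_e1_{e\in\Omega}/(\eta\rho)$. For each model, let $\tilde\theta$ minimize $\|\tilde A-\theta'\|$ over $\theta'\in\mathcal N$, and form the list $\mathcal L=\{\theta'\in\mathcal N:\|\theta'-\tilde\theta\|\le R\}$. Let $W$ be the average, over the $J$ models, of the uniform distributions on their lists.

2. *Aggregation.* Define
$$\mu(t)=\rho\{\eta+(1-2\eta)t\},\qquad Y_e=\rho\eta+(1-2\eta)A_e,\qquad G(y,t)=\mu(t)^y\{1-\mu(t)\}^{1-y}.$$
Visit the pairs outside $\Omega$ in lexicographic order and set
$$\bar\theta_e=\sum_{\theta'}W_e(\theta')\,\theta'_e,\qquad W_e(\theta')\propto W(\theta')\prod_{e'<e,\ e'\notin\Omega}G(Y_{e'},\theta'_{e'}), \tag{5}$$
where each $W_e$ is normalized to be a probability distribution.

3. *Averaging.* With $A$ held fixed, return $\hat\theta_e=\mathbb E_\Omega[\bar\theta_e\mid e\notin\Omega]$.

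**Remark 1** (Why both steps are used). Step 2 is the sequential mixture rule of Yang and Barron (1999) and Catoni (2004). It has the right constant, but it pays for the logarithm of the number of candidates. For the whole net this can be of order $n\log\nu$. Step 1 is a local entropy argument in the manner of Le Cam (1973) and Birgé (1983). Its poor constant enters the final bound only inside a logarithm.

## 3 Statistical Analysis

### 3.1 Minimax lower bounds

We begin with the error that no estimator can avoid.

**Theorem 1.** *Let $x_1,\dots,x_n$ be independent and uniform on $[0,1]^d$. As $\nu\to\infty$,*
$$\sup_{f\in\mathcal F_s}\ \inf_{\hat\theta}\ \mathbb E\,\|\hat\theta-\theta\|^2/N\ \ge\ (1-o(1))\,\mathcal R_s .$$

The infimum is inside the supremum, so the estimator may depend on $f$. The proof smooths a block model with a pseudorandom sign pattern. A fractional moment bound, a device due to Gallager (1965), then shows that the posterior mean recovers a vanishing fraction of the signal. Similar all-or-nothing behavior in Gaussian models was established by Banks et al. (2018) and Niles-Weed and Zadik (2020).

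### 3.2 Upper error bounds

The next result holds for every $n$ and $\rho$ and makes no reference to graphons.

**Theorem 2.** *Let $A_e\sim\mathrm{Bernoulli}(\rho\theta_e)$ be independent, with $\theta\in[0,1]^N$. Suppose that one of the $J$ models is a $(p,m)$-model within distance $(\eta p/\rho)^{1/2}$ of $\theta$. Define*
$$H(p,m)=p\,\{\log(m/\eta)+2\log\log(m/\eta)+16\}.$$
*Then the estimator of Section 2 satisfies*
$$\mathbb E\|\hat\theta-\theta\|^2\le\frac{2v_\rho}{\rho(1-2\eta)^3}\{H(p,m)+\log J\}+2N\exp(-p). \tag{6}$$

The complexity $H(p,m)$ contains neither the ambient dimension nor the noise level. Analytic graphons are approximated well enough by polynomials of degree $O(\log\nu)$, and this leads to the main result.

**Theorem 3.** *Run the estimator with the $n^2$ models $\Theta_{d',\ell}$, $d',\ell\in[n]$, and with $\eta=1/(4\vee\log\log\nu)$. For every fixed $d,a,b,s$, as $\nu\to\infty$,*
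$$\sup_{f\in\mathcal F_s}\ \sup_{x_1,\dots,x_n}\ \mathbb E\|\hat\theta-\theta\|^2/N\le(1+o(1))\,\mathcal R_s.$$
*Consequently the minimax risk over $\mathcal F_s$ is $(1+o(1))\mathcal R_s$, both for arbitrary positions and for independent uniform positions.*

**Remark 2** (Comparison of rates). For analytic graphons, Theorem 3 improves on the USVT bound by a factor of order $\log^d\nu/\log\log\nu$. The dimension multiplies the risk instead of appearing in an exponent. The degrees may also diverge arbitrarily slowly. By contrast, over classes defined only by polynomial eigenvalue decay, Chen and Lei (2024) show that spectral thresholding attains the optimal power of $n$.

**Remark 3** (The role of smoothness). The leading term does not depend on $a$ or $b$. It decreases with $s$ until $s=1$ and is constant after that. Even band-limited graphons, which correspond to $s=0$, are asymptotically as hard as analytic ones. These are worst-case statements: the least favorable graphon depends on $(n,\rho)$.

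## 4 Computation and Tuning

### 4.1 Limits of low-degree estimators

The estimator of Section 2 searches exponentially large nets. A common way to assess whether such a search is needed is to study estimators that are low-degree polynomials of the data (Schramm and Wein, 2022). Luo and Gao (2024) did so for block models and Hölder graphons. Their bounds lose a polynomial factor in the degree, and so do not resolve the logarithms at stake here. We avoid that loss by organizing the calculation by the number of independent cycles in a graph, as in the sharp threshold analyses of Sohn and Wein (2025) and Chin et al. (2025).

**Theorem 4.** *Let $s\ge1$, and let the positions be independent and uniform. There is $c=c(d,a,s)>0$ with the following property. For all large $\nu$, there exists $f\in\mathcal F_s$ such that*
$$\mathbb E\|\hat\theta-\theta\|^2/N\ge c\,(\log\nu)^{sd}/\nu$$
*whenever each coordinate of $\hat\theta$ is a polynomial in $A$ of degree at most $n^{1/10}$.*

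The theorem is unconditional for the stated class of estimators. It is evidence, and not a proof, that no polynomial-time method improves on the order of the USVT bound.

### 4.2 Choice of parameters

The estimator in Theorem 3 uses only $A$ and $\rho$. Searching over the dimension and the degree adds $\log J=2\log n$ to a complexity of order $n\log\log\nu$, so adaptation does not change the constant. The choice of $\eta$ is not delicate either. The proof works whenever $\eta\to0$ and $\log(1/\eta)=o(\log\log\nu)$.

## 5 Conclusions

Analyticity reduces the cost of unknown positions from $\log\nu$ to $\log\log\nu$ per vertex, and the stronger conditions in (2) bring no further gain to first order. Low-degree estimators pay $\log^d\nu$ instead. Two questions remain. The error terms in our asymptotics vanish very slowly, so the second-order term of the minimax risk would be informative. The exact constant in Theorem 4 is also unknown.

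## Appendix A: Technical Details

### A.1 Proof of the minimax lower bound

Put $\bar s=s\vee1$ and
$$q=\Big\lfloor\Big\{\frac{\log\nu}{(\log\log\nu)^3}\Big\}^{\bar s}\Big\rfloor,\qquad L=\Big\lfloor\Big\{\frac{\log\nu}{(\log\log\nu)^2}\Big\}^{\bar s}\Big\rfloor,\qquad k=q^d.$$
Then
$$q/L\to0,\qquad L^{1/\bar s}\log L=o(\log\nu),\qquad \log k=(\bar sd+o(1))\log\log\nu,\qquad k=o(n). \tag{A.1}$$
Write $x_i=(z_i+w_i)/q$, with a *label* $z_i\in\{0,\dots,q-1\}^d$ and an *offset* $w_i\in[0,1)^d$. Labels and offsets are independent and uniform. We identify the set of labels with $[k]$. For two labelings $z,z'\in[k]^n$, let $S(z,z')=\{i:z_i=z_i'\}$.

Two lemmas are needed. They are proved at the end of this subsection.

**Lemma A.1.** *For $k\ge2$ there is a symmetric $B\in\{\pm1\}^{k\times k}$ such that, for all $z,z'\in[k]^n$,*
$$\Big|\sum_{\{i,j\}\not\subset S(z,z')}B_{z_iz_j}B_{z_i'z_j'}\Big|\le Cn^2\Big\{\sqrt{\frac{\log k}{k}}+\beta(z)\Big\}+n.$$
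*Here $\beta(z)=\sum_{\sigma}|n_\sigma/n-1/k|$, and $n_\sigma$ is the number of $i$ with $z_i=\sigma$.*

**Lemma A.2.** *For every symmetric $B\in\{\pm1\}^{k\times k}$, there are a symmetric function $h:[0,1]^d\times[0,1]^d\to[-1,1]$ and a function $\delta\ge0$ on $[0,1)^d$, with $\int\delta=o(1)$, such that*

(i) *$|h((\sigma+w)/q,(\tau+w')/q)-B_{\sigma\tau}|\le\delta(w)+\delta(w')$ for all labels $\sigma,\tau$ and offsets $w,w'$;*

(ii) *$|\partial_x^\kappa h|\le\nu^{o(1)}a^{|\kappa|}(\kappa!)^s$, uniformly in $\kappa$.*

**Proof of Theorem 1.** Fix $\gamma\in(0,1/4)$ and take $B,h,\delta$ from the lemmas. Let
$$f=t_0+\varepsilon h,\qquad \varepsilon^2=4(1-3\gamma)v_\rho\frac{\log k}{\nu},\qquad t_0=(1-\varepsilon)\wedge\frac1{2\rho}.$$
Since $\varepsilon=\nu^{-1/2+o(1)}$, we have $t_0\ge1/2$ and $f\in\mathcal F_s$ for large $\nu$.

We reveal the offsets $w=(w_1,\dots,w_n)$ to the estimator, which can only lower the Bayes risk. For a labeling $z'$ and $e=\{i,j\}$, put
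$$h_e(z')=h\big((z_i'+w_i)/q,\ (z_j'+w_j)/q\big).$$
By Lemmas A.1 and A.2(i), simultaneously for all $z'$,
$$\Big|\sum_{e\not\subset S(z,z')}h_e(z)h_e(z')\Big|\le n^2\chi,\qquad \chi=C\Big\{\sqrt{\frac{\log k}k}+\beta(z)\Big\}+\frac1n+\frac2n\sum_i\delta(w_i). \tag{A.2}$$
Because $\mathbb E\beta(z)\le\sqrt{k/n}$, we have $\mathbb E\chi\to0$.

*Step 1: likelihood ratios.* Let $\mathbb Q$ be the law under which the $A_e$ are independent $\mathrm{Bernoulli}(\pi_0)$, where $\pi_0=\rho t_0\le1/2$. For $|t|\le1$, the likelihood ratio of $\mathrm{Bernoulli}(\pi_0+\rho\varepsilon t)$ at the pair $e$ is
$$\Lambda_e(t)=1+\rho\varepsilon t\,\frac{A_e-\pi_0}{\pi_0(1-\pi_0)},\qquad |\Lambda_e(t)-1|\le2\varepsilon .$$
Since $t_0(1-\rho t_0)=v_\rho-O(\varepsilon)$ and $v_\rho\ge1/4$,
$$\lambda^2:=\frac{\rho^2\varepsilon^2}{\pi_0(1-\pi_0)}=(1+o(1))\,4(1-3\gamma)\frac{\log k}{n}.$$
If $A_e\sim\mathrm{Bernoulli}(\pi_0+\rho\varepsilon t)$, then
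$$\mathbb E\Lambda_e(t')=1+\lambda^2tt',\qquad \mathbb E\Lambda_e(t)^\gamma=\mathbb E_{\mathbb Q}\Lambda_e(t)^{1+\gamma}\le1+\frac{\gamma(1+\gamma)\lambda^2}{2(1-2\varepsilon)}. \tag{A.3}$$
The inequality follows from a second-order expansion of $y^{1+\gamma}$ at $y=1$.

*Step 2: a posterior draw shares few labels with the truth.* Draw $z'$ from the posterior of $z$ given $(A,w)$, conditionally independently of $z$. The density of $A$ given $w$, with respect to $\mathbb Q$, is
$$Z=k^{-n}\sum_{z''}\prod_e\Lambda_e(h_e(z'')).$$
Hence $\mathbb P\{Z<\exp(-n)\}\le\exp(-n)$.

For $S\subset[n]$, let $Z_S$ be the part of $Z$ coming from labelings with $S(z,z'')=S$. Given $(A,z,w)$, the event $S(z,z')=S$ has probability $Z_S/Z$. Moreover,
$$Z_S=\prod_{e\subset S}\Lambda_e(h_e(z))\ \times\ k^{-n}\sum_{z'':\,S(z,z'')=S}\ \prod_{e\not\subset S}\Lambda_e(h_e(z'')).$$
Given $(z,w)$, the two factors are independent.

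The first factor involves at most $|S|n/2$ pairs, and $(1+\gamma)(1-3\gamma)<1-\gamma$. By (A.3), its $\gamma$-th moment is therefore at most $\exp\{\gamma(1-\gamma)|S|\log k\}$ for large $\nu$. The second factor has at most $k^{n-|S|}$ terms. By (A.2) and (A.3), its mean is at most $k^{-|S|}\exp(\lambda^2n^2\chi)$. Jensen's inequality and $\lambda^2n\le4\log k$ now give
$$\mathbb E[Z_S^\gamma\mid z,w]\le\exp\{-\gamma^2|S|\log k+4\gamma\chi\, n\log k\}. \tag{A.4}$$

Fix $\alpha\in(0,1)$. On the event $Z\ge\exp(-n)$,
$$\sum_{|S|\ge\alpha n}\frac{Z_S}Z\le\sum_{|S|\ge\alpha n}\Big(\frac{Z_S}Z\Big)^\gamma\le\exp(\gamma n)\sum_{|S|\ge\alpha n}Z_S^\gamma .$$
Applying (A.4) on the event $\chi\le\gamma\alpha/8$ yields
$$\mathbb P\{|S(z,z')|\ge\alpha n\}\le\exp(-n)+\mathbb P(\chi>\gamma\alpha/8)+2^n\exp\{\gamma n-\tfrac12\gamma^2\alpha n\log k\}.$$
The right side tends to zero, because $k\to\infty$ and $\mathbb E\chi\to0$. As $\alpha$ was arbitrary, $\mathbb E|S(z,z')|^2=o(n^2)$.

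*Step 3: the Bayes risk.* Given $(A,w)$, the labelings $z$ and $z'$ are independent and identically distributed. Thus
$$\mathbb E\big\|\theta-\mathbb E[\theta\mid A,w]\big\|^2=\varepsilon^2\Big\{\mathbb E\sum_eh_e(z)^2-\mathbb E\sum_eh_e(z)h_e(z')\Big\}.$$
By Lemma A.2(i), the first expectation is at least $N(1-4\int\delta)$. By (A.2) and Step 2, the second is at most $\mathbb E|S(z,z')|^2/2+n^2\mathbb E\chi=o(N)$. Every estimator therefore has normalized risk at least $(1-o(1))\varepsilon^2$. By (A.1), this equals $(1-3\gamma-o(1))\mathcal R_s$. Since $\gamma$ can be arbitrarily small, the theorem follows. ∎

**Proof of Lemma A.1.** Choose the entries of $B$ on and above the diagonal as independent uniform signs. Fix maps $g,g':[k]\to[k]$ and sets $U,V\subset[k]$ such that $g(\sigma)\ne\sigma$ for all $\sigma\in U$. Consider
$$X=\sum_{\sigma\in U,\ \tau\in V}B_{\sigma\tau}B_{g(\sigma)g'(\tau)}.$$
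Discard the at most $2k$ terms with $\tau\in\{\sigma,g(\sigma)\}$. In each remaining term the two factors are different sign variables, because $g(\sigma)\notin\{\sigma,\tau\}$.

The terms with $\sigma<\tau$ have distinct first factors. Draw an arc from the first factor of each such term to its second factor. The resulting graph on the sign variables has no loops and has out-degree at most one, so it is 3-colorable. Consider the terms whose first factor has a given color. Conditionally on the variables of the other two colors, they are at most $k^2$ independent uniform signs. The terms with $\sigma>\tau$ are treated in the same way. Hoeffding's inequality gives
$$\mathbb P(|X|>6t+2k)\le12\exp\{-t^2/(2k^2)\}.$$
There are at most $(2k)^{2k}$ choices of $(g,g',U,V)$. So some $B$ satisfies $|X|\le Ck^{3/2}\sqrt{\log k}$ for all of them. Fix this $B$.

Now fix $z,z'$ and let $S=S(z,z')$. For $I\subset S^c$ and $I'\subset[n]$, put
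$$T(I,I')=\sum_{i\in I,\ j\in I'}B_{z_iz_j}B_{z_i'z_j'}.$$
From each nonempty class $\{i:z_i=\sigma\}$, draw two uniform representatives $i(\sigma)$ and $j(\sigma)$, all independently. Set
$$g(\sigma)=z'_{i(\sigma)},\quad g'(\tau)=z'_{j(\tau)},\quad U=\{\sigma:i(\sigma)\in I\},\quad V=\{\tau:j(\tau)\in I'\},$$
with $g,g'$ arbitrary on empty classes. Then $g(\sigma)\ne\sigma$ on $U$, and
$$T(I,I')=\mathbb E\sum_{\sigma\in U,\ \tau\in V}n_\sigma n_\tau B_{\sigma\tau}B_{g(\sigma)g'(\tau)}.$$
Replacing $n_\sigma n_\tau$ by $n^2/k^2$ changes this by at most $2n^2\beta(z)$. Hence $|T(I,I')|\le n^2\{C\sqrt{(\log k)/k}+2\beta(z)\}$. Twice the sum in the lemma equals $T(S^c,[n])+T(S^c,S)$, up to at most $n$ diagonal terms. ∎

**Proof of Lemma A.2.** The Fejér kernel of order $L$ on $\mathbb R/\mathbb Z$ is a probability density and a trigonometric polynomial of degree $L$. It has mass at most $1/(2Lr)$ outside $[-r,r]$. Let $\phi_\sigma$ be the convolution, on the $d$-torus, of the product Fejér kernel with the indicator of the cell $(\sigma+[0,1)^d)/q$. The functions $\phi_\sigma$ are nonnegative and sum to one.

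By translation invariance, $\delta_0(w)=1-\phi_\sigma((\sigma+w)/q)$ does not depend on $\sigma$. Treating separately the points within distance $r=(qL)^{-1/2}$ of the cell boundary gives
$$\int\delta_0\le2dqr+\frac d{2Lr}\le3d\sqrt{q/L}\to0.$$
Let $h_0(x,y)=\sum_{\sigma,\tau}B_{\sigma\tau}\phi_\sigma(x)\phi_\tau(y)$. It is symmetric, is bounded by one, and satisfies (i) with $\delta=2\delta_0$. By Bernstein's inequality for trigonometric polynomials, every partial derivative of $h_0$ of total order $j$ is bounded by $(2\pi L)^j$.

If $s\ge1$, take $h=h_0$. Since $y^j/j!\le\exp(y)$ for $y\ge0$,
$$(2\pi L)^{|\kappa|}\le\exp\{ds(2\pi L/a)^{1/s}\}\;a^{|\kappa|}(\kappa!)^s. \tag{A.5}$$
The exponential factor is $\nu^{o(1)}$ by (A.1).

If $s<1$, let $h_1$ be the Taylor polynomial of $h_0$ at the origin of total degree $L'=\lceil100dL\rceil$. It is symmetric. On $[0,1]^{2d}$,
$$|h_1-h_0|\le\frac{(4\pi dL)^{L'+1}}{(L'+1)!}\le\exp(-L').$$
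Take $h=h_1/\{1+\exp(-L')\}$. Then $|h|\le1$, and (i) holds with $\delta=2\delta_0+\exp(-L')$. For $|\kappa|>L'$, the derivative $\partial_x^\kappa h_1$ vanishes. Otherwise it is a Taylor polynomial of $\partial_x^\kappa h_0$, and so is bounded by $(2\pi L)^{|\kappa|}\exp(4\pi dL)$. Thus $|\partial_x^\kappa h|/a^{|\kappa|}\le\exp\{O(L\log L)\}=\nu^{o(1)}$ for all $\kappa$. ∎

### A.2 Proofs of the upper error bounds

We use the following theorem of Warren (1968). If $M\ge p$, then $M$ real polynomials of degree at most $m$ in $p$ variables realize at most $(4\mathrm e\,mM/p)^p$ sign vectors in $\{\pm1\}^M$.

Covering numbers of polynomial images are studied by Yomdin and Comte (2004) and Zhang and Kileel (2023), whose bounds involve the ambient dimension. Here a term $p\log N$ would be too large. We avoid it by combining Warren's theorem with the random extraction argument of Dudley (1978).

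**Lemma A.3.** *Suppose that $K$ points of a $(p,m)$-model are at mutual distance at least $u$ and lie in a ball of radius $r\ge u$. With $t=mr/u$,*
$$\log K\le p\log\{306\,t\log(153t)\}\le2p\log(153t).$$

**Proof.** We may assume that $y=(\log K)/p\ge1$. Let $\theta^0$ be the center of the ball, and lift each point $\theta'$ to $(\theta'-\theta^0,r)\in\mathbb R^{N+1}$. The lifts have norm at most $\sqrt2\,r$. Any two of them form with the origin a triangle of base at least $u$ and height at least $r$. The sine of their angle is therefore at least $u/(2r)$. A uniformly random hyperplane through the origin separates them with probability equal to their angle divided by $\pi$, which is at least $u/(2\pi r)$.

Draw $M=\lceil4\pi(r/u)\log K\rceil$ such hyperplanes independently. Almost surely no lift lies on any of them. A given pair is left unseparated with probability at most $K^{-2}$. So for some choice of the hyperplanes, the $K$ points have distinct sign vectors.

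Each sign is the sign of a polynomial of degree at most $m$ in the $p$ parameters, and $p\le M\le14(r/u)py$. Warren's theorem gives $\exp(y)\le153\,ty$. Since $\log y\le y/2$, this implies $y\le2\log(153t)$. Substituting this back gives the first inequality. The second follows from $2\log x\le x$. ∎

**Proof of Theorem 2.** Work with the model in the statement and its $u,R,\mathcal N,\tilde\theta,\mathcal L$. Let $\theta^\circ$ be a point of $\mathcal N$ nearest to $\theta$. By maximality of $\mathcal N$, we have $\|\theta-\theta^\circ\|\le2u$.

*Step 1: localization.* Let $\theta'\in\mathcal N$ satisfy $r:=\|\theta'-\theta^\circ\|>R$, so that $r\ge8u$. If $\|\tilde A-\theta'\|\le\|\tilde A-\theta^\circ\|$, then
$$\langle\tilde A-\theta,\ \theta'-\theta^\circ\rangle\ge r^2/2-2ur\ge r^2/4 .$$
The left side is a sum of independent centered variables. They are bounded by $1/(\eta\rho)$, and their total variance is at most $r^2/(\eta\rho)$. By Bernstein's inequality, the event has probability at most $\exp(-\eta\rho r^2/35)$.

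For $j\ge1$, consider the shell $jR<r\le(j+1)R$. By Lemma A.3 and $m/\eta\ge4$, the logarithm of the number of net points in it is at most
$$2p\log\{153\,m(j+1)R/u\}\le17j^2p\log(m/\eta).$$
On the other hand, $\eta\rho j^2R^2/35\ge25j^2p\log(m/\eta)$. Summing over the shells gives
$$\mathbb P(\theta^\circ\notin\mathcal L)=\mathbb P(\|\tilde\theta-\theta^\circ\|>R)\le\sum_{j\ge1}\exp(-8j^2p)\le\exp(-p). \tag{A.6}$$
The first inequality of Lemma A.3, with $t=30(m/\eta)\{\log(m/\eta)\}^{1/2}$, also gives
$$\log|\mathcal L|\le p\{\log(m/\eta)+2\log\log(m/\eta)+12\}=H(p,m)-4p. \tag{A.7}$$

*Step 2: aggregation.* For $t\in[0,1]$ we have $\rho\eta/2\le\mu(t)\{1-\mu(t)\}\le\rho v_\rho$. The second derivative of $\mathrm{kl}(y\,\|\,y')$ in $y$ is $1/\{y(1-y)\}$. Hence, for $t,t'\in[0,1]$,
$$\frac{\rho(1-2\eta)^2}{2v_\rho}(t-t')^2\le\mathrm{kl}\big(\mu(t)\,\|\,\mu(t')\big)\le\frac\rho\eta(t-t')^2. \tag{A.8}$$

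For $y\in[0,1]$, the function $G(y,\cdot)$ is a weighted geometric mean of positive affine functions, so it is concave. Therefore $G(Y_e,\bar\theta_e)\ge\sum_{\theta'}W_e(\theta')G(Y_e,\theta_e')$. By (5), the product of the right sides telescopes, and
$$\prod_{e\notin\Omega}G(Y_e,\bar\theta_e)\ge\sum_{\theta'}W(\theta')\prod_{e\notin\Omega}G(Y_e,\theta_e')\ge W(\theta^\circ)\prod_{e\notin\Omega}G(Y_e,\theta^\circ_e).$$

Condition on $\Omega$ and $(A_e)_{e\in\Omega}$, and suppose that $\theta^\circ\in\mathcal L$. Then $W(\theta^\circ)\ge1/(J|\mathcal L|)$. For $e\notin\Omega$, the variable $Y_e$ has mean $\mu(\theta_e)$ and is independent of $\bar\theta_e$. Taking logarithms and conditional expectations gives
$$\sum_{e\notin\Omega}\mathbb E\,\mathrm{kl}\big(\mu(\theta_e)\,\|\,\mu(\bar\theta_e)\big)\le\log(J|\mathcal L|)+\sum_{e\notin\Omega}\mathrm{kl}\big(\mu(\theta_e)\,\|\,\mu(\theta^\circ_e)\big).$$
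By (A.8), the last sum is at most $4\rho u^2/\eta=4p$. When $\theta^\circ\notin\mathcal L$, the total squared error is at most $N$. Combining (A.6)–(A.8),
$$\mathbb E\sum_{e\notin\Omega}(\bar\theta_e-\theta_e)^2\le\frac{2v_\rho}{\rho(1-2\eta)^2}\{H(p,m)+\log J\}+N\exp(-p).$$

*Step 3: averaging.* Jensen's inequality gives
$$\mathbb E(\hat\theta_e-\theta_e)^2\le(1-\eta)^{-1}\,\mathbb E\big[(\bar\theta_e-\theta_e)^21_{e\notin\Omega}\big].$$
Summing over $e$ proves (6). ∎

**Proof of Theorem 3.** We use two classical facts.

- By Jackson's theorem (Cheney, 1966, Chapter 4), if $g\in C^j[0,1]$ and $\ell\ge2j$, then some polynomial of degree at most $\ell$ is within $(2/\ell)^j\|g^{(j)}\|_\infty$ of $g$ in the supremum norm.
- Interpolation at $\ell+1$ Chebyshev points has operator norm at most $1+\log(\ell+1)$ in that norm (Trefethen, 2013, Chapter 15).

Let $j=\lceil\log\nu\rceil$ and $\ell=\lceil(2+6a)j^{\bar s}\rceil$. For large $\nu$, both $d$ and $\ell$ lie in $[n]$. By (2) and symmetry, the restriction of $f$ to any one of its $2d$ variables is within $b(2aj^s/\ell)^j\le b/\nu$ of a polynomial of degree at most $\ell$.

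Let $I_t$ denote Chebyshev interpolation in the $t$-th variable, and put $P=I_1\cdots I_{2d}f\in\mathcal P_\ell$. The identity $f-P=\sum_tI_1\cdots I_{t-1}(f-I_tf)$ gives
$$\|f-P\|_\infty\le\zeta:=2d\{2+\log(\ell+1)\}^{2d}\,b/\nu .$$
The polynomial $(P+\zeta)/(1+2\zeta)$ maps the cube into $[0,1]$ and is within $2\zeta$ of $f$. For any positions, the squared distance from $\theta$ to $\Theta_{d,\ell}$ is therefore at most
$$4N\zeta^2=\frac n\rho\cdot O\Big\{\frac{(\log\log\nu)^{4d}}\nu\Big\}.$$
This is less than $\eta p/\rho$ for large $\nu$, so Theorem 2 applies.

By (4), $p=(1+o(1))nd$ and $\log(m/\eta)=(\bar s+o(1))\log\log\nu$. Hence
$$H(p,m)+\log J=(1+o(1))\,nd\,\bar s\log\log\nu.$$
Dividing (6) by $N$ gives the upper bound, uniformly in $f$ and the positions. Theorem 1 gives the matching lower bound for uniform positions, and hence for worst-case positions. ∎

### A.3 Proof of the low-degree bound

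Let $D=\lfloor n^{1/10}\rfloor$. In this subsection $L=\lfloor c_1(\log\nu)^s\rfloor$, where $c_1=c_1(d,a,s)>0$ is small enough that the exponential factor in (A.5) is at most $\nu^{1/4}$. Put $\Gamma=\{-L,\dots,L\}^d\setminus\{0\}$ and $k=|\Gamma|$, which is of order $(\log\nu)^{sd}$. Define
$$h(x,y)=\sum_{\xi\in\Gamma}\exp\{2\pi\mathrm i\,\xi\cdot(x-y)\},\qquad f=\frac12+\varepsilon h,\qquad\varepsilon^2=\frac1{12\nu}.$$
The function $h$ is real and symmetric, and $|\partial_x^\kappa h|\le k(2\pi L)^{|\kappa|}$. So for large $\nu$, we have $f\in\mathcal F_s$ and $1/4\le f\le3/4$.

Write $h_e=h(x_i,x_j)$ for $e=\{i,j\}$. Then $\mathbb Eh_e=0$ and $\mathbb Eh_e^2=k$. We will show that every polynomial $g(A)$ of degree at most $D$ satisfies
$$\mathbb E(g-h_{12})^2\ge k-o(1), \tag{A.9}$$
with an error term that does not depend on $g$. Apply this to $g=(\hat\theta_{12}-1/2)/\varepsilon$, and likewise to every other pair. The normalized risk is then at least $\varepsilon^2(k-o(1))$, which proves Theorem 4.

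*Step 1: reduction to cumulants.* This step is the bound of Schramm and Wein (2022) in dual form. For a set $\alpha$ of pairs, let $c_\alpha$ be the joint cumulant of $h_{12}$ and the variables $h_e$, $e\in\alpha$. Define
$$U=\sum_{|\alpha|\le D}c_\alpha\prod_{e\in\alpha}\frac{\rho\varepsilon(A_e-\rho\theta_e)}{\rho\theta_e(1-\rho\theta_e)}.$$
Let $\alpha'$ be a set of at most $D$ pairs. Conditioning on the positions and then using the moment–cumulant identity gives
$$\mathbb E\Big[U\prod_{e\in\alpha'}\big(A_e-\tfrac\rho2\big)\Big]=(\rho\varepsilon)^{|\alpha'|}\sum_{\alpha\subset\alpha'}c_\alpha\,\mathbb E\prod_{e\in\alpha'\setminus\alpha}h_e=\mathbb E\Big[h_{12}\prod_{e\in\alpha'}\big(A_e-\tfrac\rho2\big)\Big].$$
These products span the polynomials of degree at most $D$ on $\{0,1\}^N$. Hence $\mathbb E[gh_{12}]=\mathbb E[gU]$, and
$$\mathbb E(g-h_{12})^2=k-\mathbb EU^2+\mathbb E(g-U)^2\ge k-\mathbb EU^2.$$
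Given the positions, the terms of $U$ are orthogonal, and $\rho\theta_e(1-\rho\theta_e)\ge\rho/6$. Therefore
$$\mathbb EU^2\le\sum_{|\alpha|\le D}c_\alpha^2(6\rho\varepsilon^2)^{|\alpha|}=\sum_{|\alpha|\le D}c_\alpha^2(2n)^{-|\alpha|}. \tag{A.10}$$

*Step 2: size of the cumulants.* The *cycle rank* of a multigraph is its number of edges, minus its number of vertices, plus its number of components. For any multigraph, orient the edges and expand the exponentials. This shows that $\mathbb E\prod_eh_e$ counts the assignments of elements of $\Gamma$ to the edges that have zero net flow at every vertex. The count is zero if some vertex has degree one, because $0\notin\Gamma$. It is at most $k$ raised to the cycle rank, because such a flow is determined by its values outside a spanning forest.

Let $\mathcal G_\alpha$ be the multigraph formed by $\alpha$ and one additional edge $\{1,2\}$. Then
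$$c_\alpha=\sum(-1)^{t-1}(t-1)!\prod_{j=1}^t\mathbb E\prod_{e\in E_j}h_e,$$
where the sum runs over the partitions $\{E_1,\dots,E_t\}$ of the edges of $\mathcal G_\alpha$. This vanishes if $\mathcal G_\alpha$ has a vertex of degree one. It also vanishes if $\mathcal G_\alpha$ is disconnected, by independence.

In the remaining case, let $m=|\alpha|$ and let $r$ be the cycle rank of $\mathcal G_\alpha$. The graph has $m+2-r$ vertices, and $1\le r\le m$. In a partition with a nonzero contribution, no block has a vertex of degree one, so every block contains a cycle. The cycle ranks of edge-disjoint subgraphs sum to at most $r$. Thus $t\le r$, and the product of the moments is at most $k^r$.

In such a partition, two edges meeting at a vertex of degree two lie in the same block. Merging such edges leaves at most $3r$ classes. Indeed, either $\mathcal G_\alpha$ is a cycle, or suppressing its degree-two vertices gives a multigraph of minimum degree at least three, which has at most $3(r-1)$ edges. The classes have at most $r^{3r}$ ordered partitions into at most $r$ blocks. Consequently
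$$|c_\alpha|\le(kr^3)^r. \tag{A.11}$$

*Step 3: counting graphs.* Build $\mathcal G_\alpha$ starting from the additional edge, with vertices $1$ and $2$ marked as visited. While unused edges remain, connectivity provides one at a visited vertex. Start along it, and follow unused edges until a previously visited vertex is reached. This is possible because every degree is at least two. Each such walk raises the cycle rank by one, so there are exactly $r$ walks.

A walk is described by its two end vertices, its number of new vertices, and the names of those new vertices. Each of the first three items has at most $m+1$ choices, and there are $m-r$ new vertices in total. So at most $n^{m-r}(m+1)^{3r}$ contributing sets $\alpha$ have given values of $m$ and $r$. With (A.10) and (A.11),
$$\mathbb EU^2\le\sum_{m=1}^D2^{-m}\sum_{r=1}^m\Big\{\frac{k^2(D+1)^9}n\Big\}^r=o(1),$$
because $D\le n^{1/10}$ and $k=O\{(\log n)^{sd}\}$. This proves (A.9). ∎
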